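# A Least Endogeneity Principle for Nonparametric Instrumental Variable Estimation of Quantile Structural Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the nonseparable model $Y=g(X,U)$, where the scalar rank $U$ is independent of an instrument $Z$. We make two assumptions on the first stage: the effect of $U$ on the distribution of $X$ can be replicated by reweighting $Z$, and the weights satisfy a curvature condition. Both hold, at any strength of endogeneity, when a smoothly distributed instrument and a smooth, strictly log-concave confounder move $X$ through a common index. We prove that the true $g$ is then the unique structural function compatible with the data that minimizes the mutual information between $U$ and $X$. Hence $g$ is globally identified among structures satisfying the two assumptions, without completeness, an order condition or a monotone first stage. We use this information as a penalty in a minimum distance estimator. Suppose that $(X,Y)\in[0,1]^{d+1}$, the structural density is bounded below with $s>(d+1)/2$ derivatives, and the weights lie in a bounded subset of a Hilbert space with uniform curvature bounds. Then the mean integrated square error is $O(T^{-1/2})$ at any degree of ill-posedness. This rate is minimax optimal for Sobolev classes of weights.

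**Keywords and phrases:** Quantile Regression, Instrumental Variable, Global Identification, Ill-Posed Inverse Problems, Mutual Information, Minimax Rate.

**JEL classification:** C14, C26.

## 1 Introduction

This paper is about recovering the function $g$ in the model $Y=g(X,U)$. The function increases in a scalar rank $U$, which is independent of an instrument $Z$ but not of the regressor $X$. Chernozhukov, Gagliardini and Scaillet (CGS, 2008) show that estimation of a quantile curve $g(\cdot,\tau)$ is locally ill-posed, and they restore consistency with a Sobolev penalty. They take identification as an assumption. In their Gaussian example, the distribution theory requires the Hermite coefficients of the structural function to decay geometrically.

We start from that example. CGS observe that the linearized operator is a conditional expectation given both $Z$ and $U$. Ill-posedness arises because first-stage noise smooths out the effect of $Z$ on $X$. But the same noise smooths out the effect of $U$ on $X$, so features of $X$ that the instrument barely moves are also barely confounded. This suggests penalizing endogeneity instead of roughness. We show that this idea has an exact and global form.

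We make two assumptions on the law of $(X,U,Z)$, neither of which involves $g$. The *replication* assumption says that a change in $U$ shifts the distribution of $X$ in a way that a reweighting of $Z$ can reproduce. The *curvature* assumption is a convexity condition on the weights. Our results under these assumptions are as follows.

First, among all structural functions compatible with the data, the true one uniquely minimizes the mutual information between the rank and the regressor. We call this the least endogeneity principle. It gives global identification within the class of structures that satisfy the assumptions. It also gives a global stability inequality that does not involve the spectrum of any operator.

Second, we verify the assumptions in latent index models and latent regime models. There $X$ may have any dimension and the first stage may contain arbitrary further noise. In the regime models the instrument may be binary. We also show that the curvature assumption cannot be dropped from the principle.

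Third, we replace the Sobolev penalty of CGS by an empirical version of the mutual information. Under boundedness and finite smoothness conditions, the estimator converges at rate $T^{-1/4}$ whatever the degree of ill-posedness. We prove a matching minimax lower bound for Sobolev classes of weights.

Fourth, if the weights lie in a known finite-dimensional space and a rank condition holds, the same procedure attains the usual rate for estimating a conditional density.

Fifth, in the Gaussian design of CGS, a convex program attains the rate $T^{-1/4}$ over a class of nonseparable structural functions of finite smoothness.

The two assumptions are substantive. When completeness fails, they exclude confounding in the directions that the instrument does not reach. We do not claim identification against structures that violate them, and we do not derive a limit distribution.

Our results relate to earlier work as follows. For a continuous regressor, Chernozhukov and Hansen (2005) obtain global identification from a completeness condition that must hold along every deviation from the truth. Chernozhukov, Imbens and Newey (2007) and Chen, Chernozhukov, Lee and Newey (2014) give local results. Feng (2020) obtains global identification from rank conditions when the regressor is discrete. Imbens and Newey (2009), Torgovitsky (2015) and D'Haultfœuille and Février (2015) use a first stage that is monotone in a scalar unobservable. Chernozhukov, Fernández-Val, Han and Wüthrich (2024) use a copula restriction.

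The estimators of Horowitz and Lee (2007), Gagliardini and Scaillet (2012), Chen and Pouzo (2012) and Dunker (2018) obtain their rates from smoothness or source conditions on the structural function. With finite smoothness and severe ill-posedness, the available rates are logarithmic. In the mean model this cannot be improved without further assumptions (Chen and Reiss (2011)).

Several ingredients come from elsewhere. Trading fit against instrument validity is the idea of anchor regression (Rothenhäusler, Meinshausen, Bühlmann and Peters (2021); Jakobsen and Peters (2022)). Bennett et al. (2023) estimate the minimum norm solution of the mean model under a source condition. Saengkyongam, Henckel, Pfister and Peters (2022) and Kook and Pfister (2024) use kernel measures of independence, and Spady and Stouli (2020) use the likelihood of a rank function under exogeneity. Reading a source condition as the existence of a Lagrange multiplier is standard in inverse problems (Engl, Kunisch and Neubauer (1989); Burger and Osher (2004)). Our integration by parts follows the transport argument of Cordero-Erausquin (2002), and our curvature bound resembles the pressure bound in the least action principle of Brenier (1989). To our knowledge, it has not been shown before that the true nonseparable structure solves such a variational problem, with a multiplier supplied by the first stage.

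Section 2 proves identification. Section 3 defines the estimator, and Section 4 gives its rates. The Appendices contain the regularity conditions and the proofs.

## 2 Identification in nonseparable models

### 2.1 Rankings and their endogeneity

The variables $X$ and $Z$ take values in standard Borel spaces. Given $X=x$, the outcome has a density $f_{Y|X}$ that is positive almost everywhere on an open interval $\mathcal Y_x$ and vanishes elsewhere.

A *ranking* is a conditional c.d.f. $r(x,y)$ whose density $\dot r=\partial_y r$ has the same property. It assigns the rank $U_r=r(X,Y)$, and its inverse in $y$ is a candidate structural function. We do not distinguish rankings that agree for almost every $x$. A ranking is *admissible* if $U_r$ is uniform and independent of $Z$, that is, if

$$P[U_r\le\tau\mid Z]=\tau\quad\text{for all }\tau\in(0,1).\tag{1}$$

This is the conditional quantile restriction of CGS, imposed at every level.

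**Assumption 1:** *The inverse $r_0$ of $g$ in its second argument is an admissible ranking, and $U=U_{r_0}$.*

For an admissible ranking, the mutual information between $U_r$ and $X$ is

$$I(r)=E\log\frac{f_{Y|X}(Y|X)}{\dot r(X,Y)}.$$

This is also the Kullback–Leibler divergence of the observed conditional law from the structural law implied by $r$. We work with

$$\Delta(r):=E\log\frac{\dot r_0(X,Y)}{\dot r(X,Y)},$$

which equals $I(r)-I(r_0)$ whenever $I(r_0)$ is finite.

### 2.2 Two assumptions on the first stage

**Assumption 2 (replication):** *There is a function $v$ with $E\int_0^1|v(\tau,Z)|\,\tau(1-\tau)\,d\tau<\infty$ such that, for every bounded measurable $h$ and in the sense of weak derivatives,*

$$\frac{d}{du}E[h(X)\mid U=u]=E[v(u,Z)h(X)\mid U=u].\tag{2}$$

Taking $h=1$ gives $E\,v(u,Z)=0$. If $v(u,Z)$ is square integrable, (2) therefore implies

$$\Big|\frac{d}{du}E[h(X)\mid U=u]\Big|\le C(u)\,\mathrm{sd}\big(E[h(X)\mid Z,U=u]\big).$$

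Conversely, at a given $u$, this inequality for all $h$ yields $v(u,\cdot)$ by the Riesz theorem. The assumption thus says that every feature of $X$ that responds to the confounder responds comparably to the instrument. The operator on the right is the one in Section 5.4 of CGS. We do not require it to be injective.

The second assumption may be checked on any convenient scale for the rank. A *scale* is the quantile function $G$ of a density $q$ on an open interval $\mathcal V$ (see A.1). Put $V=G(U)$, $V_r=G(U_r)$ and

$$\psi(t,z):=-\log q(t)-\int_{1/2}^{G^{-1}(t)}v(\tau,z)\,d\tau,\qquad t\in\mathcal V.\tag{3}$$

**Assumption 3 (curvature):** *For some scale satisfying A.1, one of the following holds.*

*(a) For almost every $z$, $\psi(\cdot,z)$ is convex, and strictly convex if $\mathcal V=\mathbb R$.*

*(b) $\mathcal V=(0,1)$, the density of $V$ given $X$ is at least $\underline f$, and $\psi(t,z)+\kappa t^2/2$ is convex in $t$ for almost every $z$, where $0\le\kappa<4\underline f$.*

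If $(W,U,Z)$ satisfies Assumptions 2 and 3, then so does $(X,U,Z)$, with the same $v$, for any $X$ generated from $W$ and independent noise. Adding first-stage noise can make the problem arbitrarily ill-posed, or destroy completeness, but it does not affect our assumptions.

### 2.3 The least endogeneity principle

We measure violations of (1) by

$$R_v(u,z):=\int_0^1v(\tau,z)\,(1\{u\le\tau\}-\tau)\,d\tau,\qquad M_v(r):=E\,R_v(U_r,Z).$$

Thus $M_v(r)=0$ for admissible $r$. Let $J_r$ be the ratio $\partial_yG(r)/\partial_yG(r_0)$ evaluated at $(X,Y)$, and write $\psi_t=\partial_t\psi$. We measure the distance from $r$ to $r_0$ by

$$\mathcal D(r):=E[J_r-1-\log J_r]+E\big[\psi(V_r,Z)-\psi(V,Z)-\psi_t(V,Z)(V_r-V)\big].$$

**Proposition 1:** *Suppose that Assumptions 1–3 hold.*

*(i) Every ranking with $E V_r^2<\infty$ and $E|R_v(U_r,Z)|<\infty$ satisfies*

$$\Delta(r)+M_v(r)\ \ge\ \mathcal D(r)\ \ge\ 0,\tag{4}$$

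*and $\mathcal D(r)=0$ only if $r=r_0$. Under Assumption 3 (b),*

$$\mathcal D(r)\ge\tfrac12(4\underline f-\kappa)\,E\sup_y\big|G(r(X,y))-G(r_0(X,y))\big|^2.\tag{5}$$

*(ii) Every admissible ranking $r\ne r_0$ has $\Delta(r)>0$. If $I(r_0)<\infty$, then $r_0$ is the unique minimizer of $I$ among admissible rankings.*

*(iii) A law of $(X,Y,Z)$ has at most one admissible ranking that satisfies Assumptions 2 and 3. The weights and the scale need not be known.*

**Proof:** See Appendix 2.

In part (ii), the competing rankings are unrestricted. They need not be smooth, close to $r_0$, or satisfy Assumptions 2 and 3.

Proposition 1 of CGS shows that a sequence which nearly solves the quantile restriction while staying away from the truth must have exploding derivatives in $x$. Inequality (4) shows that such a sequence must also pay a fixed price in endogeneity: if $M_v(r_n)\to0$ and $\limsup\Delta(r_n)\le0$, then $\mathcal D(r_n)\to0$.

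The principle tolerates small failures of replication. Suppose that (2) holds only after a term $e(X,u)$ is added to $v(u,Z)$, and let $\epsilon^2=E[q(V)^2e(X,U)^2]$. Appendix 2 shows that the first inequality in (4) then holds after subtracting $\epsilon\,E[(V_r-V)^2]^{1/2}$ from $\mathcal D(r)$. Suppose also that $\mathcal D(r)\ge c\,E(V_r-V)^2$, as in (5). Then every admissible $r$ with $\Delta(r)\le0$ satisfies $E[(V_r-V)^2]^{1/2}\le\epsilon/c$.

### 2.4 Primitive conditions

Let $X=\mathsf h(W,\varepsilon)$, where $\mathsf h$ is any measurable function, $W$ is latent, and $\varepsilon$ is independent of $(W,Z,U)$ and has any dimension. Call a scale *log-concave* if $q$ is log-concave, strictly so when $\mathcal V=\mathbb R$, and $\int_{\mathcal V}q'^2/q<\infty$. The normal, logistic and uniform scales are examples.

**Proposition 2:** *Under Assumption 1, each of the following first stages satisfies Assumptions 2 and 3.*

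*(a) $W=\pi(Z)+\gamma G(U)\in\mathbb R^p$, where $G$ is log-concave, $\gamma$ is arbitrary, and $\pi(Z)$ has a positive $C^1$ density whose score $\ell$ is square integrable.*

*(b) $W=\pi(Z)+\eta(U)\in\mathbb R^p$, where $\eta\in C^2[0,1]$, $\pi(Z)$ is as in (a) with $|\ell|\le\bar\ell$, and $\bar\ell\sup|\eta''|<4\exp(-\bar\ell\sup|\eta'|)$.*

*(c) $W\in\{0,1\}$ and $P[W=1\mid Z,U]=\pi(Z)+\gamma G(U)$, where $G$ is log-concave and $\pi(Z)$ is not constant.*

**Proof:** See Appendix 3.

Case (a) places no bound on the strength of endogeneity. Case (b) allows any smooth, possibly non-monotone confounder, provided the instrument is sufficiently dispersed. In case (c), a binary instrument identifies the effect of a vector of continuous regressors.

**Proposition 3:** *There is a design satisfying Assumptions 1–3 that has infinitely many admissible rankings. There is also a design satisfying Assumptions 1 and 2, with smooth bounded $v$, in which some admissible ranking has $\Delta(r)<0$.*

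**Proof:** See Appendix 3.

So the principle can select the truth when the quantile restrictions alone do not, and it needs a condition such as Assumption 3.

## 3 The least endogeneity estimator

We observe an i.i.d. sample of size $T$ and write $\mathbb P_T$ for the sample mean. Choose a set $\mathcal M$ of rankings and a Hilbert space $\mathcal H$ of weights on which $R_v(u,z)=\langle v,\Gamma(u,z)\rangle$ for some $\Gamma(u,z)\in\mathcal H$. The minimum distance criterion is

$$Q_T(r):=\|\mathbb P_T\,\Gamma(U_r,Z)\|^2.$$

The leading choice is $\mathcal H=L^2((0,1);\mathcal K)$, where $\mathcal K$ is a reproducing kernel Hilbert space of functions of $z$ with kernel $k\le1$. Then

$$Q_T(r)=\frac1{T^2}\sum_{t,t'}k(Z_t,Z_{t'})\int_0^1(1\{U_{r,t}\le\tau\}-\tau)(1\{U_{r,t'}\le\tau\}-\tau)\,d\tau .\tag{6}$$

This is a kernel-weighted quantile IV criterion, integrated over the levels $\tau$.

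**Definition 1:** *Let $\lambda_T=T^{-1/2}$. The estimator $\hat r$ is a measurable element of $\mathcal M$ that minimizes*

$$L_T(r):=\lambda_T^{-1}Q_T(r)-\mathbb P_T\log\dot r(X,Y)$$

*up to an error $1/T$. The estimator $\hat g$ is its inverse in $y$.*

Up to a term that does not depend on $r$, the penalty is the sample analogue of $I(r)$. It requires no estimate of $f_{Y|X}$. The regularization parameter does not depend on $v$, on the scale, or on the degree of ill-posedness. In general the minimization is not convex.

## 4 Rate of convergence of the estimator

### 4.1 A finite sample bound

Define

$$\xi_r:=\log\frac{\dot r_0(X,Y)}{\dot r(X,Y)}+R_v(U_r,Z)-R_v(U,Z),$$

$$B_T:=E\sup_{r\in\mathcal M}|\mathbb P_T\xi_r-E\xi_r|+\frac{E\|\Gamma(U,Z)\|^2+\|v\|^2/4}{\sqrt T}.$$

**Proposition 4:** *Suppose that Assumptions 1–3 and A.2 hold, with $r_0\in\mathcal M$ and $v\in\mathcal H$. Then*

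$$E\,\mathcal D(\hat r)\le B_T+1/T.$$

*For any $\omega>0$, the set $\mathcal C=\{r\in\mathcal M:L_T(r)\le\inf_{\mathcal M}L_T+\omega\}$ contains $r_0$ with probability at least $1-B_T/\omega$, and $E\sup_{\mathcal C}\mathcal D\le B_T+\omega$.*

**Proof:** See Appendix 4.

### 4.2 The minimax rate

Let $X\in[0,1]^d$ and $\mathcal Y_x=(0,1)$. Fix $s>(d+1)/2$, $L\ge2$, and a space $\mathcal H$ with $\sup\|\Gamma\|\le L$. Take

$$\mathcal M=\{r:\ \dot r\ge1/L,\ \|\dot r\|_{C^s([0,1]^{d+1})}\le L\}.$$

Let $\mathcal P$ be the set of laws that satisfy Assumptions 1, 2 and 3 (b) with

$$r_0\in\mathcal M,\quad\|v\|\le L,\quad\sup|v|\le L,\quad\|\log G'\|_{C^1}\le L,\quad4\underline f-\kappa\ge1/L.$$

By Proposition 1 (iii), each law in $\mathcal P$ determines $g$. The class places no lower bound on the singular values of any operator. We use the loss

$$\mathcal L(\hat g):=\int\sup_{\tau\in(0,1)}|\hat g(x,\tau)-g(x,\tau)|^2\,dP_X(x).$$

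**Proposition 5:** *(i) The estimator satisfies $\sup_{\mathcal P}E\,\mathcal L(\hat g)\le CT^{-1/2}$, where $C$ depends only on $(s,d,L)$.*

*(ii) Let $Z\in[0,1]$ and let $\mathcal H$ be as in (6). Suppose that $\|w\|_{\mathcal K}\le C\|w\|_{C^b}$ for some integer $b\ge1$, as holds for Sobolev spaces. For each $\tau\in(0,1)$ there is $c>0$ such that, for large $T$,*

$$\inf_{\tilde\varphi}\ \sup_{\mathcal P}\ E\int|\tilde\varphi(x)-g(x,\tau)|^2dP_X(x)\ \ge\ c\,T^{-1/2}.$$

*(iii) In the setting of (ii), there is a fixed, complete and severely ill-posed law $P_0\in\mathcal P$ with the following property. For any $\epsilon_0>0$, the bound in (ii) holds with $c\,T^{-1/2}(\log T)^{-b}$ on the right when the supremum is restricted to laws with $\sup|dP/dP_0-1|\le\epsilon_0$.*

**Proof:** See Appendices 4 and 5.

The proof of (ii) uses instruments that weaken with $T$. Part (iii) shows that the exponent also cannot be improved near a fixed design.

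These rates do not contradict the logarithmic lower bounds in the literature. Those bounds allow the confounding to be as rough as the structural function. Assumption 2 excludes this, while leaving the structural function with only finite smoothness.

### 4.3 Finite-dimensional weights

**Proposition 6:** *Fix a law in $\mathcal P$. Suppose that $\mathcal H$ is finite dimensional, and that the interiority and rank conditions in A.3 hold. Then*

$$\mathcal L(\hat g)=O_p\big(T^{-2s/(2s+d+1)}\big).$$

**Proof:** See Appendix 4.

This is the usual rate for a conditional density of smoothness $s$. As an example, take Proposition 2 (c) with a binary instrument and the uniform scale. Then $\mathcal H=\{c_0+c_1z\}$ contains $v$, and the rank condition says that $E[Z\mid X,U]$ is not constant. Moreover $\Gamma(u,z)$ is affine in $u$, so the estimator solves a convex program.

### 4.4 A Gaussian example

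As in Section 5.4 of CGS, let $(X,U^*,Z)$ be jointly normal with standard marginals. The correlations of $X$ with $U^*$ and $Z$ are $\rho$ and $\varrho\neq0$, with $\rho^2+\varrho^2<1$. The variables $U^*$ and $Z$ are independent, and $U=\Phi(U^*)$.

Proposition 2 (a) applies with $G=\Phi^{-1}$, and gives

$$v(u,z)=\frac\rho\varrho\,G'(u)\,z,\qquad\psi(t,z)=\frac{t^2}2-\frac\rho\varrho\,tz+\text{const}.$$

So the principle holds for every nonseparable $g$ satisfying Assumption 1.

For estimation, write $m=\Phi^{-1}(r)$ and take $\mathcal H=\{cG'(\tau)z:c\in\mathbb R\}$ with norm $|c|$. Up to a constant,

$$L_T=\sqrt T\,\big(\mathbb P_T[Z\,m(X,Y)]\big)^2+\mathbb P_T\Big[\tfrac12m(X,Y)^2-\log\partial_ym(X,Y)\Big],$$

which is convex in $m$. Let $\mathcal M$ correspond to the convex set of functions

$$m(x,y)=a(\Phi(x))+\int_0^yb(\Phi(x),\Phi(y'))\,dy',\qquad\|a\|_{C^s}\le L,\quad\|b\|_{C^s}\le L,\quad b\ge1/L.$$

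**Proposition 7:** *In this design, suppose that $s>1$ and $r_0\in\mathcal M$. Then*

$$E\int(\hat g-g)^2\,dP_{X,U}\le C\,(1+|\rho/\varrho|)^2\,T^{-1/2},$$

*where $C$ depends only on $(s,L)$.*

**Proof:** See Appendix 4.

The class contains the separable specification $Y=\bar\varphi_0(X)+U^*$ whenever $\|\bar\varphi_0\circ\Phi^{-1}\|_{C^s}\le L$. CGS state faster rates for functions with geometrically decaying Hermite coefficients. We do not claim that Proposition 7 is sharp.

## Appendices

Appendix 1 lists the regularity conditions and the standard results we use. Appendix 2 proves the least endogeneity principle, and Appendix 3 treats the examples. Appendices 4 and 5 prove the upper and lower bounds.

### Appendix 1: List of regularity conditions

**A.1:** The density $q$ is positive and locally Lipschitz on $\mathcal V$, $EV^2<\infty$, and $E\,\psi_t(V,Z)^2<\infty$.

**A.2:** The space $\mathcal H$ is separable. Its elements $v'$ satisfy $\int_0^1|v'(\tau,z)|\tau(1-\tau)d\tau<\infty$ for all $z$, and $E\|\Gamma(U,Z)\|^2<\infty$. For each $r\in\mathcal M$, the variables $V_r^2$, $R_v(U_r,Z)$ and $\log(\dot r/\dot r_0)(X,Y)$ are integrable. Expectations of suprema are outer expectations.

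**A.3:** The ranking $r_0$ satisfies $\inf\dot r_0>1/L$ and $\|\dot r_0\|_{C^s}<L$. Each $v'\in\mathcal H$ is bounded, with a bounded derivative in $\tau$. No nonzero $v'\in\mathcal H$ has $E[v'(U,Z)\mid X,U]=0$ almost surely.

We use four standard facts. Below, VW stands for van der Vaart and Wellner (1996), and entropy means the logarithm of the covering number.

**F.1** (Pinsker's inequality). Probability densities satisfy $\int p_1\log(p_1/p_2)\ge2\sup_B|\int_B(p_1-p_2)|^2$.

**F.2** (VW, Theorems 2.7.1, 2.7.11 and 2.14.2). A ball of $C^s([0,1]^k)$ has sup-norm entropy at most $C\epsilon^{-k/s}$. Suppose that $\xi_{r_0}=0$ and $|\xi_r-\xi_{r'}|\le F\,\mathsf d(r,r')$, where the index set is bounded for $\mathsf d$ and has entropy at most $C\epsilon^{-\alpha}$ with $\alpha<2$. Then $E\sup_r|\mathbb P_T\xi_r-E\xi_r|\le C(EF^2)^{1/2}T^{-1/2}$.

**F.3** (VW, Theorem 3.2.5 and Lemma 3.4.2). Suppose in addition that $F$ is constant, $E\xi_r\ge c\,\delta(r)^2$ and $E\xi_r^2\le C\delta(r)^2$. If $\mathbb P_T\xi_{\hat r}\le O_p(1/T)$, then $\delta(\hat r)^2=O_p(T^{-2/(2+\alpha)})$.

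**F.4** (Tsybakov (2009), Theorem 2.2). Suppose that two laws of the sample have Kullback–Leibler divergence at most $C$, and parameters at distance at least $2\delta$. Then every estimator errs by at least $\delta$ with probability at least $e^{-C}/4$ under one of them.

### Appendix 2: Proof of Proposition 1

Let $f(t|x)$ be the density of $V$ given $X=x$. It is positive almost everywhere on $\mathcal V$. Define

$$\mu(x,t):=G\big(r(x,g(x,G^{-1}(t)))\big).$$

The maps in this composition are increasing and locally absolutely continuous, with derivatives positive almost everywhere. Hence $\mu(x,\cdot)$ is an increasing, locally absolutely continuous bijection of $\mathcal V$. Moreover $V_r=\mu(X,V)$ and $J_r=\mu_t(X,V)$.

**Lemma A.1:** *Let $\bar\psi(x,t)=E[\psi_t(V,Z)\mid X=x,V=t]$. For almost every $x$, $f(\cdot|x)$ has a locally absolutely continuous version with $\partial_tf=-\bar\psi f$.*

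**Proof:** Equation (2) says that

$$E[a'(U)h(X)]=-E[a(U)v(U,Z)h(X)]$$

for all $a\in C_c^1(0,1)$ and all bounded $h$. Let $a$ range over a countable dense family and condition on $X$. For almost every $x$, the density $f_{U|X}(\cdot|x)$ then has the locally integrable weak derivative $\bar vf_{U|X}$, where $\bar v=E[v(U,Z)\mid X,U]$.

Now $f(t|x)=q(t)f_{U|X}(G^{-1}(t)|x)$ and $(G^{-1})'=q$. Therefore $\partial_tf=(q'/q+q\bar v)f$. By (3), $\psi_t=-q'/q-qv$, which gives the claim. ∎

**Lemma A.2:** *If $EV_r^2<\infty$, then $E[J_r]\le1+E[\psi_t(V,Z)(V_r-V)]<\infty$.*

**Proof:** By A.1 and the Cauchy–Schwarz inequality, both $|\mu-t|f$ and $|(\mu-t)\bar\psi|f$ are integrable in $t$ for almost every $x$. Fix such an $x$. For $t_1<t_2$ in $\mathcal V$, integration by parts gives

$$\int_{t_1}^{t_2}\mu_tf\,dt=\int_{t_1}^{t_2}f\,dt+\big[(\mu-t)f\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}(\mu-t)\bar\psi f\,dt.$$

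Let $\bar t$ be the upper end of $\mathcal V$. If $\bar t=\infty$, integrability gives a sequence $t_2\to\infty$ along which $(\mu-t)f\to0$. If $\bar t<\infty$, then $\mu(t)-t\le\bar t-t$. In addition $\liminf_{t\to\bar t}(\bar t-t)f(t|x)=0$, because $f$ is integrable.

In both cases the upper boundary term has a nonpositive limit superior along some sequence. The lower end is symmetric. Monotone convergence on the left now gives

$$\int\mu_tf\,dt\le1+\int(\mu-t)\bar\psi f\,dt.$$

Integrate over $x$. Since $V_r-V$ is a function of $(X,V)$, we may replace $\bar\psi(X,V)$ by $\psi_t(V,Z)$. ∎

**Proof of (i):** Since $G'=1/q(G)$, the definitions of $J_r$ and $R_v$ give

$$\log\frac{\dot r_0}{\dot r}=-\log J_r+\log q(V)-\log q(V_r),\qquad R_v(U_r,Z)-R_v(U,Z)=-\int_U^{U_r}v(\tau,Z)\,d\tau.$$

Adding these and using (3), we get $\xi_r=-\log J_r+\psi(V_r,Z)-\psi(V,Z)$. We write this as

$$\begin{aligned}\xi_r={}&[J_r-1-\log J_r]+\big[\psi(V_r,Z)-\psi(V,Z)-\psi_t(V,Z)(V_r-V)\big]\\&+\big[\psi_t(V,Z)(V_r-V)-(J_r-1)\big].\end{aligned}$$

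The first bracket is nonnegative. The second is nonnegative under Assumption 3 (a), and is at least $-\kappa(V_r-V)^2/2$ under 3 (b). The third is integrable with nonnegative mean, by Lemma A.2.

By Assumptions 1 and 2, $R_v(U,Z)$ is integrable with mean zero. Hence $\Delta(r)$ is well defined in $(-\infty,\infty]$, and

$$\Delta(r)+M_v(r)=E\xi_r\ge\mathcal D(r).\tag{7}$$

Under 3 (a) we have $\mathcal D(r)\ge0$. If $\mathcal D(r)=0$, then $J_r=1$ almost surely, so $\mu(x,t)=t+c(x)$. A nonzero shift is a bijection of $\mathcal V$ only when $\mathcal V=\mathbb R$. In that case strict convexity and the vanishing of the second bracket force $c(X)=0$. Thus $r=r_0$.

Under 3 (b), $\mu_t(x,\cdot)$ is a probability density on $(0,1)$. By F.1,

$$\int_0^1(\mu_t-1-\log\mu_t)f\,dt\ge\underline f\int_0^1(-\log\mu_t)\,dt\ge2\underline f\sup_t|\mu(x,t)-t|^2.\tag{8}$$

The second bracket is at least $-\frac\kappa2\sup_t|\mu(X,t)-t|^2$. This proves (5), and with it the remaining claims in (i).

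**Proof of (ii):** If $r$ is admissible, then $(U_r,Z)$ has the law of $(U,Z)$. The integrability conditions in (i) hold and $M_v(r)=0$. So $\Delta(r)\ge\mathcal D(r)>0$ unless $r=r_0$.

**Proof of (iii):** Suppose that two distinct admissible rankings $r_0$ and $r_1$ satisfy Assumptions 2 and 3. Apply (ii) with each in the role of the truth. Then $\log(\dot r_0/\dot r_1)$ and its negative both have well-defined, strictly positive means. This is impossible. ∎

**Approximate replication:** If $e(X,u)$ is added to $v(u,Z)$ in (2), the proof of Lemma A.1 gives $\partial_tf=-(\bar\psi-qe)f$. Lemma A.2 then holds with $\psi_t-qe$ in place of $\psi_t$. The mean of the third bracket is therefore at least $E[q(V)e(X,U)(V_r-V)]$, which is at least $-\epsilon E[(V_r-V)^2]^{1/2}$.

### Appendix 3: Proofs of Propositions 2 and 3

**Proof of Proposition 2:** For bounded $h$, put $H(w)=E\,h(\mathsf h(w,\varepsilon))$. Then $E[h(X)\mid Z,U]=E[H(W)\mid Z,U]$, so it suffices to check (2) for $W$.

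In cases (a) and (b), write $W=\pi(Z)+\eta(U)$ and let $f_\pi$ be the density of $\pi(Z)$. Then

$$E[H(W)\mid U=u]=\int H(w)f_\pi(w-\eta(u))\,dw.$$

Since $\nabla f_\pi$ is integrable, we may differentiate under the integral. This gives (2) with

$$v(u,z)=-\eta'(u)\cdot\ell(\pi(z)).$$

In case (a), $\eta=\gamma G$. Up to a function of $z$,

$$\psi(t,z)=-\log q(t)+t\,\gamma\cdot\ell(\pi(z)),$$

so Assumption 3 (a) holds. Log-concave laws have finite variance, and hence $\int_0^1G'(\tau)\tau(1-\tau)d\tau<\infty$. This and the two Fisher information conditions give the integrability required in Assumption 2 and A.1.

In case (b), take the uniform scale. Then $\psi_{tt}\ge-\bar\ell\sup|\eta''|$. By Lemma A.1, $|\partial_tf|\le\bar\ell\sup|\eta'|\,f$. A continuous density on $(0,1)$ equals one somewhere, so $f\ge\exp(-\bar\ell\sup|\eta'|)$. Assumption 3 (b) follows.

In case (c), the left side of (2) is $(H(1)-H(0))\gamma G'(u)$. So (2) holds with

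$$v(u,z)=\gamma G'(u)\,\frac{\pi(z)-E\pi(Z)}{\mathrm{Var}\,\pi(Z)}.$$

Again $\psi+\log q$ is affine in $t$, and we conclude as in case (a). ∎

**Proof of Proposition 3:** Let $Z$ be a fair binary variable. Let $W\in\{0,1\}$ satisfy

$$P[W=1\mid Z,U]=p(U)+\tfrac14(Z-\tfrac12),$$

where $p$ is smooth with values in $[1/4,3/4]$. Let $B=\pm1$ be an independent fair sign, and set $X=(W,B)$ and $Y=U$. Assumption 2 holds with $v(u,z)=16p'(u)(z-1/2)$.

Take $b\in C_c^\infty(0,1)$ and a small $\epsilon$. Define $\tilde U$ by $U=\tilde U+\epsilon WB\,b(\tilde U)$. Since $EB=0$, the term in $Z$ cancels and

$$P[\tilde U\le t\mid Z]=t+E\int_t^{t+\epsilon Bb(t)}p(u)\,du=:F(t).$$

Thus $U_r=F(\tilde U)$ defines an admissible ranking. If $p$ is affine, Proposition 2 (c) applies, and varying $b$ proves the first claim.

For the second claim, note that $F'=1+O(\epsilon^2)$ and $\int_0^1F'=1$. Hence $\int F'\log F'=O(\epsilon^4)$, and

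$$\begin{aligned}\Delta(r)&=E\int_0^1p(t+\epsilon Bb)\,(1+\epsilon Bb')\log(1+\epsilon Bb')\,dt-\int_0^1F'\log F'\\&=\frac{\epsilon^2}2\int_0^1(pb'^2+2p'bb')\,dt+O(\epsilon^3).\end{aligned}$$

With $b=b_0/p$, the last integral equals $\int(b_0'^2/p-b_0^2p'^2/p^3)$. Fix a nonzero $b_0$ and take $p(u)=\frac12+\frac14\sin(Nu)$. The integral is negative for large $N$, so $\Delta(r)<0$ for small $\epsilon$. ∎

### Appendix 4: Proofs of the upper bounds

Write $\Gamma_r=\Gamma(U_r,Z)$. Since $\langle v,\Gamma_r\rangle=R_v(U_r,Z)$, completing the square gives

$$L_T(r)=\mathbb P_T\xi_r+\lambda_T^{-1}\big\|\mathbb P_T\Gamma_r-\tfrac12\lambda_Tv\big\|^2+\text{terms free of }r.\tag{9}$$

**Proof of Proposition 4:** Define

$$\Xi:=\sup_{\mathcal M}|\mathbb P_T\xi_r-E\xi_r|+\lambda_T^{-1}\big\|\mathbb P_T\Gamma_{r_0}-\tfrac12\lambda_Tv\big\|^2.$$

Assumption 1 gives $E\Gamma_{r_0}=0$, so $E\Xi=B_T$. By (7), (9) and $\xi_{r_0}=0$,

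$$L_T(r)-L_T(r_0)\ge\mathcal D(r)-\Xi\quad\text{for all }r\in\mathcal M.$$

It follows that $\mathcal D(\hat r)\le\Xi+1/T$ and $\sup_{\mathcal C}\mathcal D\le\Xi+\omega$. Since $\mathcal D\ge0$, we also have $L_T(r_0)-\inf_{\mathcal M}L_T\le\Xi$. Markov's inequality gives the coverage statement. ∎

**Proof of Proposition 5 (i):** On $\mathcal M$ we have $|\xi_r-\xi_{r'}|\le2L\sup|\dot r-\dot r'|$. Fact F.2 applies with $\alpha=(d+1)/s<2$, so $B_T\le CT^{-1/2}$ uniformly on $\mathcal P$.

Next, $G'\ge e^{-L}$, and $\sup_\tau|\hat g-g|\le L\sup_y|\hat r-r_0|$ at each $x$. By (5), $\mathcal L(\hat g)\le C\,\mathcal D(\hat r)$. Proposition 4 completes the proof. ∎

**Proof of Proposition 6:** We first construct a competitor that makes the square in (9) vanish.

Let $v_1,\dots,v_k$ be an orthonormal basis of $\mathcal H$. By A.3, the functions $E[v_j(U,Z)\mid X,Y]$ are linearly independent. Smooth functions vanishing near $y=0$ and $y=1$ are dense in $L^2(P_{X,Y})$. We can therefore choose such functions $\chi_1,\dots,\chi_k$ for which the matrix $\big(E[\chi_i(X,Y)v_j(U,Z)]\big)_{ij}$ is nonsingular. For small $c\in\mathbb R^k$, the ranking $r_c=r_0+\sum_ic_i\chi_i$ belongs to $\mathcal M$.

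Consider the map $c\mapsto\mathbb P_T\Gamma_{r_c}$. Its value at zero is $O_p(T^{-1/2})$, and its Jacobian is Lipschitz with a nonrandom constant. Since $\partial_uR_{v_j}=-v_j$, the Jacobian at zero converges in probability to a nonsingular matrix. By the inverse function theorem, with probability tending to one there is $c^*=O_p(T^{-1/2})$ with $\mathbb P_T\Gamma_{r_{c^*}}=\lambda_Tv/2$.

The function $c\mapsto\xi_{r_c}$ has bounded first and second derivatives. Its gradient at zero has mean zero, because $c=0$ minimizes $E\xi_{r_c}$ by (7). Hence $\mathbb P_T\xi_{r_{c^*}}=O_p(1/T)$. By (9) and Definition 1, $\mathbb P_T\xi_{\hat r}\le O_p(1/T)$.

We now apply F.3 with

$$\delta(r)^2=E\big[\log^2(\dot r/\dot r_0)+(U_r-U)^2\big].$$

Since $v$ is bounded, $E\xi_r^2\le C\delta(r)^2$. For the lower bound, (8) gives

$$\mathcal D(r)\ge\big(1-\kappa/(4\underline f)\big)E[J_r-1-\log J_r].$$

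This is at least $cE\log^2J_r$, because $J_r$ is bounded above and away from zero. By (5), also $\mathcal D(r)\ge cE(U_r-U)^2$. Finally,

$$\log(\dot r/\dot r_0)=\log J_r-\log G'(U_r)+\log G'(U),$$

and $\log G'$ is Lipschitz. Together these give $E\xi_r\ge\mathcal D(r)\ge c\,\delta(r)^2$.

Fact F.3 yields $\delta(\hat r)^2=O_p(T^{-2s/(2s+d+1)})$. The density $f_{Y|X}$ is bounded below on $\mathcal P$, so

$$\mathcal L(\hat g)\le L^2\int\Big(\int_0^1|\dot{\hat r}-\dot r_0|\,dy\Big)^2dP_X\le C\,\delta(\hat r)^2.\qquad∎$$

**Proof of Proposition 7:** Here $\Gamma(u,z)$ has coordinate $-zG(u)$. Thus $E\|\Gamma(U,Z)\|^2=1$ and $\|v\|=|\rho/\varrho|$. Writing $m_0=\Phi^{-1}(r_0)$,

$$\xi_r=\tfrac12(m^2-m_0^2)-\log\frac{\partial_ym}{\partial_ym_0}-\frac\rho\varrho Z(m-m_0).$$

Use the sum of the sup-norm distances on $a$ and $b$ as the metric. Then F.2 applies with $\alpha=2/s$ and

$$F=L(1+|Y|)^2+L+|\rho/\varrho|\,|Z|\,(1+|Y|).$$

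Since $|Y|\le L(|U^*|+L)$, the variable $F$ is square integrable, A.2 holds, and $B_T\le C(1+|\rho/\varrho|)^2T^{-1/2}$.

Because $\psi_{tt}=1$, we have $\mathcal D(r)\ge\frac12E(m-m_0)^2$. Because $\partial_y\hat m\ge1/L$, we have $|\hat g(X,U)-g(X,U)|\le L|\hat m(X,Y)-m_0(X,Y)|$. Proposition 4 completes the proof. ∎

### Appendix 5: Proof of Proposition 5 (ii) and (iii)

It suffices to treat $d=1$, since further coordinates of $X$ can be taken independent and uniform.

**The two laws.** For $\vartheta\in(0,1)$, let

$$K(x)=\sum_{l\in\mathbb Z}\vartheta^{|l|}e^{2\pi ilx}$$

be the Poisson kernel, which is a positive density on $[0,1]$. We also write $K$ for periodic convolution with it. Under $P_0$, the instrument is uniform, $X$ has conditional density $K(x-z)$, and $Y=U$ is independent of $(X,Z)$. This law belongs to $\mathcal P$ with $v=0$. It is complete, with singular values $\vartheta^{|l|}$.

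For an integer $j\ge1$ and a small constant $\zeta$, put $\epsilon=\zeta\vartheta^j(1+j)^{-b}$ and

$$a(x,u)=1+\epsilon\cos(\pi u)\cos(2\pi jx),\qquad\bar a(z,u)=Ka=1+\epsilon\vartheta^j\cos(\pi u)\cos(2\pi jz).$$

Let $w=K(1/\bar a)$. Under $P_1$, the instrument is again uniform, and

$$f_{X,U|Z}(x,u|z)=K(x-z)\,\frac{a(x,u)}{\bar a(z,u)},\qquad Y=g_1(X,U):=F_{U|X}(U|X).$$

This density integrates to one over $x$, so $U$ is uniform and independent of $Z$. Also $f_{X,U}=aw$.

We use two choices of $(\vartheta,j)$.

- For (ii), take $j=1$ and $\vartheta=T^{-1/4}$.
- For (iii), fix $\vartheta$ and take the smallest $j$ with $\vartheta^{2j}(1+j)^{-b}\le T^{-1/2}$.

In both cases $\epsilon\vartheta^j\le T^{-1/2}$, $\vartheta^j\to0$, and $\epsilon j^k\to0$ for every $k$. Moreover $\epsilon^2\ge cT^{-1/2}$ in the first case, and $\epsilon^2\ge cT^{-1/2}(\log T)^{-b}$ in the second.

**Membership in $\mathcal P$.** Equation (2) holds under $P_1$ if $\partial_u(aw)=a\,K(v/\bar a)$. A solution is

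$$v=\bar a\,K^{-1}\Big[\frac{\partial_ua}{a}\,w\Big]-\frac{\partial_u\bar a}{\bar a}.$$

To bound it, define for a periodic function $h$ with Fourier coefficients $\hat h_l$

$$|h|_\vartheta=\sum_l|\hat h_l|\,\vartheta^{-|l|}(1+|l|)^b,$$

and let $|h|_1$ be the same norm with $\vartheta=1$. The weights are submultiplicative, so both are Banach algebra norms. Furthermore $|Kh|_\vartheta=|h|_1$ and $\|h\|_{C^b}\le C|h|_1$.

For $i=0,1,2$ we have

$$|\partial_u^i(a-1)|_\vartheta\le\pi^i\zeta,\qquad|\partial_u^i(\bar a-1)|_1\le\pi^i\zeta.$$

For $\zeta\le1/2$, Neumann series give $|1/a|_\vartheta\le2$ and $|w|_\vartheta=|1/\bar a|_1\le2$. The product rule then gives $|v|_1+|\partial_uv|_1\le C\zeta$, uniformly in $u$, $\vartheta$ and $j$.

Choose $\zeta$ small. Then $\|v\|\le L$ and $\sup|v|\le L$. Assumption 3 (b) holds on the uniform scale with $\kappa\le C\zeta$ and $\underline f\ge e^{-C\zeta}$, so $4\underline f-\kappa\ge1/L$.

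Finally, $\epsilon j^k\to0$ for every $k$, so $g_1(x,u)-u$ tends to zero in every $C^k$ norm. Its inverse therefore belongs to $\mathcal M$ for large $T$. Hence $P_1\in\mathcal P$.

**Distance between the laws.** Uniformly, $\bar a$ and $w$ equal $1+O(\epsilon\vartheta^j)$. The same holds for $f_X=\int aw\,du$, because $\int a\,du=1$. The observed density under $P_1$ is

$$f_{X,Y|Z}=\frac{f_{X,U|Z}}{f_{U|X}}=K(x-z)\,\frac{f_X}{\bar aw}.$$

Thus $dP_1/dP_0=1+O(T^{-1/2})$ uniformly. The divergence between the two laws of the sample is at most $T\chi^2(P_1,P_0)$, which is bounded.

**Distance between the structural functions.** Under $P_0$ we have $g(x,\tau)=\tau$. Under $P_1$,

$$g_1(x,\tau)=\tau+\frac\epsilon\pi\sin(\pi\tau)\cos(2\pi jx)+O(\epsilon\vartheta^j).$$

For large $T$ the two curves are at $L^2$ distance at least $c\epsilon$, and $f_X\ge1/2$ under both laws. By F.4 the maximal risk is at least $c\epsilon^2$. This proves (ii) and (iii). ∎
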